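# Sharp limits of fidelity-based stellar-rank classification for Gaussian-transformed Fock states

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernels classify states using only pairwise fidelities. Anai *et al.* recently proved that this is efficient when a few representatives cover one class and are separated from the other. For stellar rank zero versus one, their guarantee needs coverage at fidelity above $3\sqrt3/(4e)$. Here, we determine how far it can be improved for $m$-mode Gaussian-transformed Fock states of stellar rank at most a constant $s$. We show that separation is unnecessary and that coverage is necessary. For every distribution of such states, one covering number determines the cost of learning from fidelity measurements, up to polynomial overhead and a constant factor in the error. This remains true under any fixed uniform loss short of total loss. For rank $s$ covered by $M$ representatives at a sufficiently small constant fidelity, the optimal worst-case margin against lower ranks is $\Theta((Mm^{3s})^{-1/2})$. The quantum RBF kernel attains this margin, and no continuous positive semidefinite function of the fidelity improves its order. Finally, for ranks zero and one, $3\sqrt3/(4e)$ is exactly the coverage fidelity at which learning from fidelities at a cost independent of $m$ becomes impossible.

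## I. Introduction

Identifying non-Gaussian resources is a basic task in continuous-variable quantum information. The stellar rank grades these resources [2,3], and a Gaussian unitary applied to a Fock state has stellar rank equal to the photon number of that Fock state. Quantum kernel methods [4] can learn such a label from examples without tomography, because they need only fidelities between the data.

Anai *et al.* [1] gave a finite-shot guarantee for this approach and demonstrated it on a photonic processor. They assume that one class lies close to $M$ representatives (*coverage*) and that the other lies far from them (*separation*). For ranks zero and one, separation follows from the maximal fidelity [5]

$$F_*=\frac{3\sqrt3}{4e}\simeq0.478$$

between a single photon and a Gaussian state. Coverage at fidelity $\phi>F_*$ then gives a margin $\Omega(M^{-\alpha})$, where $\alpha=(1-F_*)/(\phi-F_*)$. However, this exponent is about 43 at $\phi=0.49$, the value used for their experiment, and it diverges at $F_*$. Higher ranks and lossy states are treated only numerically or experimentally.

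Other results leave open whether these restrictions are needed. Shot-complexity analyses bound the cost of training or evaluating a given kernel model [6,7], and exponential concentration is a known obstruction to learning [8]. Gaussianity can also be tested by interfering three copies of one state [9–11], but a kernel method does not perform this measurement.

Here, we settle the roles of coverage and separation for Gaussian-transformed Fock states of rank at most a constant $s$, with no energy bound. We first show that approximate coverage of one class, by polynomially many states at inverse-polynomial fidelity, is necessary and sufficient for efficient learning from fidelities. We then find the optimal order of the margin at small constant coverage fidelity, for every $s$. For $s=1$, we show that $F_*$ is the exact threshold for a cost independent of the number of modes. Finally, we extend the characterization to uniform loss.

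We use several existing ideas: the three-copy interferometer of Refs. [10,11], the concentration argument of Ref. [8], the learning of polynomial witnesses by exponential kernels [12], and symmetrization for kernel lower bounds [13]. To these we add a quantitative witness that is cubic in the state for every rank, and ensembles of ranks $s$ and $s-1$ whose tensor powers all agree below $3s$ photons.

## II. Learning stellar rank from fidelities

Let $\mathcal S_j$ be the set of $m$-mode states $\hat G|\boldsymbol n\rangle$, where $\hat G$ is a Gaussian unitary and $|\boldsymbol n|=j$. Let $\mathcal S_{\le s}=\mathcal S_0\cup\dots\cup\mathcal S_s$, and write $F(x,x')=|\langle x|x'\rangle|^2$. Fix $1\le r\le s$. A task is a distribution $P$ of states $X\in\mathcal S_{\le s}$, labeled $Y=+1$ if the rank is at least $r$ and $Y=-1$ otherwise. The positive constants $c_s,C_s$ depend only on $s$ and may change from line to line.

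A *fidelity learner* has access to $N$ labeled training states and one test state, drawn independently from $P$. In each shot, it adaptively chooses two of them and receives a bit that equals one with probability given by their fidelity. This is the measurement model of Ref. [1], and such a bit can simulate a SWAP test. Classical processing is unrestricted. The error is the overall probability of mislabeling the test state.

For a finite set $A\subset\mathcal S_{\le s}$, let $F_A(x)=\max_{a\in A}F(x,a)$, with $F_\emptyset=0$. A set of states is *$(M,\phi)$-covered* if $F_A\ge\phi$ on it for some $A$ with $|A|\le M$. We define the *covering number* $\mathcal C_\varepsilon(P)$ as the least $M\ge1$ such that

$$P\bigl(Y=y,\ F_A(X)<1/M\bigr)\le\varepsilon$$

for some label $y$ and some $A$ with $|A|\le M$. As in Ref. [1], only one class has to be covered. Our positive results use the quantum RBF kernel of unit width, $K_1=e^{F-1}$.

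**Theorem 1.** *Let $P$ be any task on $\mathcal S_{\le s}$, and let $0<\varepsilon<1/2$.*

*(a) If a fidelity learner, even one designed for $P$, has error at most $\varepsilon$ using at most $T\ge1$ shots, then $\mathcal C_{2\varepsilon}(P)\le2T$.*

*(b) If $\mathcal C_\varepsilon(P)\le M$, then the perceptron with kernel $K_1$ has error at most $7\varepsilon$ using at most $C_s(2mM)^{O(s)}\varepsilon^{-4}\log(1/\varepsilon)$ training states, shots and arithmetic operations. It needs to know only $m,s,M,\varepsilon$.*

Thus, for fixed $s$, one algorithm with one kernel competes with every fidelity learner on every task. If some learner reaches error $\varepsilon$ with $T$ shots, the perceptron reaches error $14\varepsilon$ with $\mathrm{poly}(m,T,1/\varepsilon)$ shots.

## III. Optimal margin for stellar-rank classification

The guarantee of Ref. [1] is expressed through a margin, so we next ask how large the margin can be. We allow every *power-series kernel*

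$$K=\sum_{k\ge0}c_kF^k,\qquad c_k\ge0,\qquad\sum_kc_k=1 .$$

These include $F$ itself and the RBF kernel of any width. By Schoenberg's theorem [14], they are exactly the normalized continuous functions of the fidelity that are positive semidefinite on an infinite-dimensional Hilbert space. With $\mathcal H_K$ the reproducing kernel Hilbert space (RKHS), define the margin between two sets of states as

$$\eta_K(\mathcal X_+,\mathcal X_-)=\sup_{\|f\|_{\mathcal H_K}\le1}\Bigl(\inf_{\mathcal X_+}f-\sup_{\mathcal X_-}f\Bigr).$$

The margin of Ref. [1] is a lower bound on $\eta_K$, obtained from one particular $f$.

**Theorem 2.** *Fix $s\ge1$.*

*(a) If $\mathcal X_+\subset\mathcal S_s$ is $(M,\phi)$-covered and $\mathcal X_-\subset\mathcal S_{\le s-1}$ is arbitrary, then*

$$\eta_{K_1}(\mathcal X_+,\mathcal X_-)\ge\frac{c_s\,\phi^{12s+6}}{\sqrt{Mm^{3s}}}.$$

*(b) There is $\phi_s>0$ such that, for all $M\ge1$ and $m\ge4s$, there are $(M,\phi_s)$-covered sets $\mathcal X_+\subset\mathcal S_s$ and $\mathcal X_-\subset\mathcal S_{s-1}$ on which every power-series kernel satisfies*

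$$\eta_K(\mathcal X_+,\mathcal X_-)\le\frac{C_s}{\sqrt{Mm^{3s}}}.$$

*One can take $\phi_1=0.38$.*

The two bounds match in both $M$ and $m$ for every fixed $\phi\le\phi_s$. Part (a) supplies the unit-margin separator on which the finite-shot analysis of Ref. [1] rests, so that analysis now applies to their support vector machine at every fixed rank. For $s=1$ and their choice $M=9m(m+1)$, it gives a margin $\Omega(m^{-5/2})$ at every fixed $\phi>0$.

Theorem 2 concerns kernel classifiers. The next result shows that no other processing of the shots removes the dependence on $m$.

**Theorem 3.** *Let $r=s=1$ and $m\ge2$, and let $(\phi,d)$ be $(F_*,2)$ or $(0.38,3)$. There is a task, all of whose states have fidelity at least $\phi$ with the vacuum, on which every fidelity learner with $N\ge1$ training states and error at most $1/3$ needs at least*

$$\frac1{8000}\left(\frac{m-1}{\ln(12N)}\right)^{d}$$

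*shots involving the test state. This holds however many shots are spent on training.*

For fixed $M$ and $\phi>F_*$, the argument of Ref. [1] gives a cost independent of $m$. Theorem 3 shows that this fails at $\phi=F_*$, already for $M=1$.

## IV. Classification under optical loss

The experiment of Ref. [1] has about 30% loss, yet its RBF classifier hardly degrades. Our characterization is also stable under loss. Let $\Lambda_\tau$ be the pure-loss channel with transmissivity $\tau$ on every mode. A SWAP test on lossy states estimates

$$F_\tau(x,x')=\operatorname{Tr}\bigl[\Lambda_\tau(|x\rangle\langle x|)\,\Lambda_\tau(|x'\rangle\langle x'|)\bigr].$$

The label is still determined by the rank before the loss.

**Theorem 4.** *For every fixed $\tau\in(0,1]$, Theorem 1 holds with $F$ replaced by $F_\tau$ in the measurements, the covering number and the kernel. The constant $C_s$, and hence the perceptron's sample size, then also depends on $\tau$.*

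This includes $\tau\le1/2$, where every lossy state has a nonnegative Wigner function.

## V. Conclusion and outlook

For Gaussian-transformed Fock states of bounded rank, coverage alone decides whether stellar rank can be learned efficiently from fidelities. For ranks zero and one, separation decides whether the worst-case cost can be independent of the number of modes.

Several questions remain. The polynomial in Theorem 1 is not optimized, and $\phi_s$ is not explicit for $s\ge2$. For $s=1$, fixed $M$ and $0.38<\phi\le F_*$, our bounds place the worst-case margin only between the orders $m^{-3/2}$ and $m^{-1}$. We also do not know whether fidelity learners other than kernel classifiers can avoid an exponent that grows with $s$. None of our lower bounds applies to general joint measurements such as those of Refs. [9–11].

---

# Supplementary Information

## A. A CUBIC WITNESS OF STELLAR RANK

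This section constructs the function behind all our positive results. We identify a vector $\sum_{\boldsymbol n}\psi_{\boldsymbol n}|\boldsymbol n\rangle$ with its Bargmann function $\sum_{\boldsymbol n}\psi_{\boldsymbol n}z^{\boldsymbol n}/\sqrt{\boldsymbol n!}$. Then $\hat a_i^\dagger=z_i$ and $\hat a_i=\partial_i$, and the $j$-photon component is the homogeneous part of degree $j$. The norm of a linear form is the Euclidean norm of its coefficients.

### 1. Cancellation of the Gaussian factor

Let $\omega=e^{2\pi i/3}$. Define a map from three copies of the Fock space to one copy by

$$(V\Psi)(z)=\Psi\bigl(z/\sqrt3,\ \omega z/\sqrt3,\ \omega^2z/\sqrt3\bigr).$$

This is a three-port Fourier interferometer followed by vacuum projection of two ports, so $VV^\dagger=1$. The map appears only in the analysis, and the learner never implements it.

**Lemma 1.** *Let $\psi=\hat G\,q(\hat a^\dagger)|0\rangle$, where $q$ is a polynomial of degree $j$, and let $F_G=|\langle0|\hat G|0\rangle|^2$. Then $V\psi^{\otimes3}$ has no component with more than $3j$ photons. If the top-degree part of $q$ is a product of $j$ linear forms of norm at least $\lambda$, then the $3j$-photon component has squared norm at least*

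$$(\lambda^2/3)^{3j}F_G^{6j+3}.$$

*Proof.* By the Bloch–Messiah decomposition [15], $\hat G=\hat D\hat U_1\hat S\hat U_2$. Here $\hat D$ is a displacement, $\hat U_1,\hat U_2$ are passive, and $\hat S$ squeezes mode $i$ by $\theta_i\ge0$. We choose phases so that $\hat S|0\rangle\propto\exp(\sum_i z_i^2\tanh\theta_i/2)$. For any polynomial $p$,

$$\hat S\hat a_i^\dagger\hat S^\dagger\bigl(p\cdot\hat S|0\rangle\bigr)
=(z_i\cosh\theta_i-\sinh\theta_i\,\partial_i)\bigl(p\cdot\hat S|0\rangle\bigr)
=\Bigl(\frac{z_ip}{\cosh\theta_i}-\sinh\theta_i\,\partial_ip\Bigr)\hat S|0\rangle. \tag{A1}$$

Passive unitaries rotate the variables, and a displacement translates the argument of the polynomial factor. Hence

$$\psi(z)=\langle0|\hat G|0\rangle\,p(z)\,e^{Q(z)},$$

where $\deg p=j$, $\deg Q\le2$ and $Q(0)=0$. Since $1+\omega+\omega^2=1+\omega^2+\omega^4=0$, the three exponentials cancel:

$$V\psi^{\otimes3}=\langle0|\hat G|0\rangle^3\,p(z/\sqrt3)\,p(\omega z/\sqrt3)\,p(\omega^2z/\sqrt3).$$

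This is a polynomial of degree $3j$, which proves the first claim. Its top-degree part is $\langle0|\hat G|0\rangle^3\,3^{-3j/2}p_j^3$, where $p_j$ is the top-degree part of $p$.

Under the hypothesis on $q$, Eq. (A1) shows that $p_j$ is a product of $j$ linear forms of norm at least $\lambda/\max_i\cosh\theta_i$. The fidelity of $\hat S|0\rangle$ with any coherent state is at most $\prod_i1/\cosh\theta_i$. Therefore $F_G\le1/\max_i\cosh\theta_i$, and each of these norms is at least $\lambda F_G$.

The commutation relations give $\|\ell(\hat a^\dagger)v\|\ge\|\ell\|\,\|v\|$ for any linear form $\ell$. Thus $\|p_j^3\|\ge(\lambda F_G)^{3j}$, which proves the second claim. ∎

### 2. Comparison with the underlying Gaussian states

Lemma 1 involves a fidelity between Gaussian states, whereas coverage involves the data. The next lemma relates the two. We allow loss for later use, and $\tau=1$ gives the fidelity $F$.

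**Lemma 2.** *Let $x=\hat G|\boldsymbol n\rangle$ and $x'=\hat G'|\boldsymbol n'\rangle$ lie in $\mathcal S_{\le s}$. Put $g=\hat G|0\rangle$ and $g'=\hat G'|0\rangle$. For every $\tau\in(0,1]$,*

$$F_\tau(x,x')\le(s!)^2e^{6s}F_\tau(g,g')^{1/2}.$$

*Proof.* Let $|z)=e^{z\cdot\hat a^\dagger}|0\rangle$, which has norm $e^{|z|^2/2}$. For $\zeta=(z,z',w,w')\in\mathbb C^{4m}$, define

$$Z(\zeta)=\operatorname{Tr}\Bigl[\Lambda_\tau\bigl(\hat G|z)(\bar z'|\hat G^\dagger\bigr)\,\Lambda_\tau\bigl(\hat G'|w)(\bar w'|\hat G'^\dagger\bigr)\Bigr].$$

In terms of characteristic functions, this trace is a Gaussian integral. Hence $Z=Z(0)e^{Q}$ for a holomorphic polynomial $Q$ with $\deg Q\le2$ and $Q(0)=0$, and $Z(0)=F_\tau(g,g')$. Channels contract the trace norm, so $|Z(\zeta)|\le e^{|\zeta|^2/2}$.

The number $\beta=2+i\sqrt2$ satisfies $\beta+\bar\beta=\beta^2+\bar\beta^2=4$ and $|\beta|^2=6$. Therefore $4Q(\zeta)=Q(\beta\zeta)+Q(\bar\beta\zeta)$, and

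$$|Z(\zeta)|^4=Z(0)^2\,|Z(\beta\zeta)|\,|Z(\bar\beta\zeta)|\le Z(0)^2e^{6|\zeta|^2}.$$

The coefficient of $z^{\boldsymbol n}z'^{\boldsymbol n}w^{\boldsymbol n'}w'^{\boldsymbol n'}$ in $Z$ is $F_\tau(x,x')/(\boldsymbol n!\,\boldsymbol n'!)$. This monomial involves at most $4s$ variables. Set the others to zero and apply Cauchy's estimate on the unit torus. The coefficient is then at most $Z(0)^{1/2}e^{6s}$. ∎

### 3. Norm of the witness

We use a standard property of sums of kernels. Suppose that $K=\sum_kc_kF^k$ and $F(x,x')^k=\langle\Phi(x),\Phi(x')\rangle$ for one $k$ with $c_k>0$. Then $x\mapsto\langle W,\Phi(x)\rangle$ has RKHS norm at most $\|W\|/\sqrt{c_k}$. For $K_1$ we have $c_k=1/(e\,k!)$. In particular, the functions $1$ and $F(\cdot,a)$ have norm at most $\sqrt e$.

**Lemma 3.** *Let $1\le r\le s$, and let $A\subset\mathcal S_{\le s}$ with $|A|\le M$. There is a nonnegative $h_A\in\mathcal H_{K_1}$ of norm at most $C_s\sqrt{Mm^{3s}}$ such that*

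$$h_A=0\ \text{ on }\mathcal S_{\le r-1},\qquad h_A\ge c_sF_A^{12s+6}\ \text{ on }\mathcal S_r\cup\dots\cup\mathcal S_s .$$

*Proof.* Let $\Pi$ project onto photon numbers from $3r$ to $3s$. Its rank is at most $(m+1)^{3s}$. For $a=\hat G_a|\boldsymbol n_a\rangle\in A$, the operator

$$W_a=\hat G_a^{\otimes3}\,V^\dagger\Pi V\,(\hat G_a^\dagger)^{\otimes3}$$

is a projector of the same rank. Let $W$ project onto the sum of the ranges of the $W_a$, and set $h_A(x)=\operatorname{Tr}\bigl(W|x\rangle\langle x|^{\otimes3}\bigr)$. Its RKHS norm is at most $\sqrt{6e\operatorname{rank}W}\le\sqrt{6eM(m+1)^{3s}}$.

If $x$ has rank less than $r$, Lemma 1 applied to $\hat G_a^\dagger x$ gives $W_ax^{\otimes3}=0$ for all $a$. Hence $h_A(x)=0$.

If $x=\hat G|\boldsymbol n\rangle$ has rank $j\in[r,s]$, Lemma 1 applies with $\lambda^2=(\boldsymbol n!)^{-1/j}\ge1/s$. For every $a\in A$,

$$h_A(x)\ge\|W_ax^{\otimes3}\|^2\ge(3s)^{-3s}F\bigl(\hat G|0\rangle,\hat G_a|0\rangle\bigr)^{6s+3}\ge c_sF(x,a)^{12s+6},$$

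where the last step is Lemma 2. ∎

## B. LEARNING GUARANTEE AND PROOF OF THEOREM 1

### 1. Necessity of coverage

We prove part (a) by extracting representatives from the learner. Let $\Omega$ collect the training data, the learner's randomness, and the randomness that determines the outcomes of shots between training states. It is independent of the test pair $(X,Y)$.

Consider the run in which every shot involving the test state is answered with zero. This run depends only on $\Omega$. It compares the test state with a set $A(\Omega)$ of at most $T$ training states and outputs a label $\hat y(\Omega)$.

Given $\Omega$ and $X$, the real run coincides with this one with probability at least $1-TF_{A(\Omega)}(X)$. Consequently,

$$\varepsilon\ge\frac12\,\mathbb E_\Omega\,P\Bigl(Y=-\hat y(\Omega),\ F_{A(\Omega)}(X)<\frac1{2T}\Bigr).$$

For some $\Omega$, the probability on the right is at most $2\varepsilon$. Hence $\mathcal C_{2\varepsilon}(P)\le2T$. ∎

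### 2. Existence of a score with small hinge loss

For part (b), take $y$ and $A$ as in the definition of the covering number. Let $h_A$ and $c_s$ be as in Lemma 3, and put $\kappa=12s+6$. The hinge loss of a score $f$ is $\max\{1-Yf(X),0\}$.

If $y=+1$, set

$$f_*=2c_s^{-1}M^{\kappa}h_A-1 .$$

Then $f_*=-1$ on the negative class, $f_*\ge1$ on positive states with $F_A\ge1/M$, and $f_*\ge-1$ everywhere.

If $y=-1$, set

$$f_*=2+c_s^{-1}(3M^2)^{\kappa+1}h_A-3M\sum_{a\in A}F(\cdot,a).$$

On the negative class, $f_*\le2$, and $f_*\le-1$ wherever $F_A\ge1/M$. For a positive state with $F_A\le1/(3M^2)$, the subtracted term is at most one. For any other positive state, the middle term is at least $3M^2$ and the subtracted term is at most $3M^2$. Thus $f_*\ge1$ on the whole positive class.

In both cases, $f_*$ has expected hinge loss at most $3\varepsilon$ and RKHS norm at most some $R=C_s(2mM)^{O(s)}$.

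### 3. Learning with finite measurements

We follow the standard perceptron analysis [16]. Let $N=\lceil(3R^2+1)/\varepsilon\rceil$, and process independent samples $(X_t,Y_t)$ for $t=1,\dots,N$, starting from $f_1=0$.

At step $t$, estimate each $F(X_t,X_i)$ with $i<t$ from $O(N^2\log N)$ shots. By Hoeffding's inequality, all estimates in the run are accurate to $1/N$ with probability at least $1-1/N$. Use them to form an estimate $\hat f_t$ of $f_t(X_t)$, and predict its sign. If $Y_t\hat f_t\le0$, set $f_{t+1}=f_t+Y_tK_1(\cdot,X_t)$. Otherwise, set $f_{t+1}=f_t$.

Suppose that all estimates are accurate. Since $e^{F-1}$ is 1-Lipschitz on $[0,1]$, we have $|\hat f_t-f_t(X_t)|\le1$. Each update therefore increases $\|f_t\|^2$ by at most $2Y_tf_t(X_t)+1\le3$. Let $U$ be the number of updates and $H$ the total hinge loss of $f_*$ on the samples. Then

$$U-H\le\langle f_*,f_{N+1}\rangle\le R\sqrt{3U}\le\tfrac12U+\tfrac32R^2,$$

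so $U\le2H+3R^2$. Including the failure event gives $\mathbb EU\le6\varepsilon N+3R^2+1\le7\varepsilon N$.

The learner draws $t$ uniformly from $\{1,\dots,N\}$, trains on $t-1$ samples, and treats the test state as $X_t$. Every mistake is an update, so its error is at most $\mathbb EU/N\le7\varepsilon$. The total cost is $O(N^4\log N)$, which proves part (b). ∎

## C. HARD STATE FAMILIES AND PROOF OF THEOREM 2

This section shows that the photon number $3s$ in the witness cannot be lowered. We call two distributions $\pi_\pm$ of pure $L$-mode states *$d$-matched* if, for every $k\ge1$, the operator

$$\Delta_k=\mathbb E_{\pi_+}|x\rangle\langle x|^{\otimes k}-\mathbb E_{\pi_-}|x\rangle\langle x|^{\otimes k}$$

is supported on the subspace with at least $d$ photons in total.

### 1. Single-mode state family

For $0\le b<1$, define

$$f_b(z)=(1+bz)\,e^{-bz+(1-b^2)z^2/2},\qquad g_b(z)=e^{(1-2b^2)z^2/2}.$$

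Expanding $\ln(1+bz)$ gives $f_b=g_b+O(z^3)$. Both functions have constant term one and no linear term. At $b=0$ they coincide and are not normalizable.

**Lemma 4.** *For $0<b<1$, the normalizations of $f_b$ and $g_b$ lie in $\mathcal S_1$ and $\mathcal S_0$, respectively. Their fidelities with the vacuum are*

$$v_1(b)=b(2-b^2)^{3/2}/e,\qquad v_0(b)=2b\sqrt{1-b^2}.$$

*Proof.* For real $\beta$ and $-1<t<1$, a Gaussian integral gives

$$\|e^{\beta z+tz^2/2}\|^2=(1-t^2)^{-1/2}e^{\beta^2/(1-t)}.$$

This yields $v_0=\|g_b\|^{-2}$.

Now put $t=1-b^2$ and $\gamma=e^{-bz+tz^2/2}$, so that $\|\gamma\|^2=e(1-t^2)^{-1/2}$. We have $\gamma=\|\gamma\|\hat D\hat S|0\rangle$, with $\tanh\theta=t$ and displacement $-1/b$. By Eq. (A1),

$$\hat D\hat S|1\rangle=\sqrt{1-t^2}\,(z+1/b)\,\hat D\hat S|0\rangle .$$

Hence $f_b=b(z+1/b)\gamma$ is proportional to $\hat D\hat S|1\rangle$, with squared norm $eb^2(1-t^2)^{-3/2}=1/v_1(b)$. ∎

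The lemma provides two explicit pairs of normalized states.

* **The pair with $d=2$.** We have $v_1(1/\sqrt2)=F_*$. Take $f_{1/\sqrt2}$ and a $g_b$ with $v_0(b)=F_*$.
* **The pair with $d=3$.** With $u=1-b^2$, the equation $v_1(b)=v_0(b)$ reads $(1+u)^3=4e^2u$. The difference of the two sides changes sign between $u=0.0378$ and $u=0.0379$. Take $f_b$ and $g_b$ at this root. Their common vacuum fidelity $2\sqrt{u(1-u)}$ lies in $(0.38,0.39)$.

In each pair, the two states have equal amplitudes at all photon numbers below $d$. The same then holds for their tensor powers. A uniformly random phase rotation removes the coherence between different total photon numbers, so it turns each pair into $d$-matched distributions.

### 2. Multimode state family

**Lemma 5.** *For every $s\ge1$, there are $\phi_s>0$ and $3s$-matched distributions on $4s$ modes, supported on $\mathcal S_s$ and $\mathcal S_{s-1}$ respectively, all of whose states have vacuum fidelity $\phi_s$.*

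*Proof.* We use the following fact twice. Suppose that $h$ is a sum of functions that each depend on at most $l$ coordinates, and that $h$ vanishes at all points with at most $l$ nonzero coordinates. Then $h\equiv0$. Indeed, let $u$ have support $E$ with $|E|>l$, and let $u_B$ be $u$ with the coordinates outside $B$ set to zero. Then $\sum_{B\subset E}(-1)^{|B|}h(u_B)=0$, and induction on $|E|$ gives $h(u)=0$.

*Moment vectors.* Put $L=4s$. For $I\subset\{1,\dots,L\}$ and $\boldsymbol b\in[0,1)^L$, place $f_{b_i}$ in mode $i$ if $i\in I$, and $g_{b_i}$ otherwise. Let $c_{i,l}$ be the coefficient of $z^l$ in mode $i$, which is a real polynomial in $b_i$. Let $\Phi(I,\boldsymbol b)$ be the finite vector of all monomials

$$\prod_{i=1}^L\Bigl(\prod_{l\in\lambda_i}c_{i,l}\prod_{l\in\mu_i}c_{i,l}\Bigr),$$

where $\lambda_i$ and $\mu_i$ are partitions of the same integer $j_i\ge0$, and $\sum_ij_i<3s$. One entry is the constant one. The vector has three properties.

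1. For fixed $I$, each entry depends on at most $3s-1$ of the $b_i$.
2. For fixed $\boldsymbol b$, each entry depends on at most $s-1$ of the indicators $1[i\in I]$. This is because $f_b=g_b+O(z^3)$, so dependence on the $i$th indicator requires $j_i\ge3$.
3. If $b_i=0$, then $\Phi$ does not depend on whether $i\in I$.

For $\boldsymbol b\in(0,1)^L$, the normalized product state lies in $\mathcal S_{|I|}$ and has vacuum fidelity $v(I,\boldsymbol b)=\prod_{i\in I}v_1(b_i)\prod_{i\notin I}v_0(b_i)$. Define

$$\mathcal Z_j(\phi)=\operatorname{conv}\bigl\{\Phi(I,\boldsymbol b):\ |I|=j,\ \boldsymbol b\in(0,1)^L,\ v(I,\boldsymbol b)=\phi\bigr\}.$$

The sets $\mathcal Z_s(\phi)$ and $\mathcal Z_{s-1}(\phi)$ are nonempty for all small $\phi>0$. We claim that they intersect for some $\phi>0$.

*Proof of the claim.* Suppose not. Two disjoint nonempty convex sets in finite dimension can be separated by a hyperplane that does not contain both. Absorb its offset into the constant entry, and project its normal onto the linear span $\mathcal E$ of all $\Phi(I,\boldsymbol b)$. For each small $\phi$, we obtain a unit vector $p_\phi\in\mathcal E$ such that

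$$\langle p_\phi,\cdot\rangle\ge0\ \text{ on }\mathcal Z_s(\phi),\qquad\langle p_\phi,\cdot\rangle\le0\ \text{ on }\mathcal Z_{s-1}(\phi).$$

Along some sequence $\phi\to0$, these vectors converge to a unit vector $p\in\mathcal E$. Put $h(I,\boldsymbol b)=\langle p,\Phi(I,\boldsymbol b)\rangle$.

Let $\boldsymbol b$ have at least one zero coordinate, and replace all its zeros by $\delta>0$. The resulting vacuum fidelity is positive, continuous in $\delta$, and tends to zero with $\delta$. It therefore equals $\phi$ at some $\delta(\phi)$ that tends to zero with $\phi$. Taking the limit gives

$$h(I,\boldsymbol b)\ge0\ \text{ if }|I|=s,\qquad h(I,\boldsymbol b)\le0\ \text{ if }|I|=s-1. \tag{C1}$$

Now let $|J|\le s-1$, and let $\boldsymbol b$ have at most $3s-1$ nonzero coordinates. It has more than $s$ zero coordinates. By adding some of them to $J$, we can form a set of size $s-1$ and a set of size $s$. Property 3 and Eq. (C1) give $h(J,\boldsymbol b)=0$.

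By property 1 and the fact above, $h(J,\boldsymbol b)=0$ for all $\boldsymbol b$ whenever $|J|\le s-1$. By property 2 and the same fact, $h(I,\boldsymbol b)=0$ for all $I$ and $\boldsymbol b$. Thus $p$ is orthogonal to $\mathcal E$, a contradiction.

*Construction of the distributions.* Let $\phi_s$ be a value at which the two sets intersect. A common point gives finitely supported distributions of product states of ranks $s$ and $s-1$, with vacuum fidelity $\phi_s$ and equal means of $\Phi$. Rotate each mode by an independent uniform phase.

A Fock-basis entry of $\Delta_k$ then vanishes unless, for each $i$, the photon number of mode $i$ summed over the $k$ copies has the same value $j_i$ on both sides. If $\sum_ij_i<3s$, the entry equals $\phi_s^k$, times a fixed factorial factor, times the difference of the two means of one entry of $\Phi$. This difference is zero. ∎

### 3. Random interferometers

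**Lemma 6.** *Let $\pi_\pm$ be $d$-matched distributions on $L\le m$ modes. Append vacuum modes and apply a Haar-random passive unitary on $m$ modes. Let $\nu$ be the difference of the two resulting distributions. Then every power-series kernel satisfies*

$$\iint K\,d\nu\,d\nu\le2\,d!\,L^{2d}m^{-d}.$$

*Proof.* It suffices to treat $K=F^k$ with $k\ge1$, since the constant kernel gives zero. The overlap of two independently rotated states is $\langle x|\Gamma(C)|x'\rangle$. Here $C$ is the $L\times L$ corner of a Haar-random unitary, and $\Gamma(C)$ acts as $C^{\otimes j}$ on $j$ photons. With $\Gamma=\Gamma(C)^{\otimes k}$,

$$\iint F^k\,d\nu\,d\nu=\mathbb E\operatorname{Tr}\bigl(\Delta_k\Gamma\Delta_k\Gamma^\dagger\bigr).$$

The operator $\Gamma$ preserves the total photon number. Since $\|C\|\le1$, its norm on the subspace with at least $d$ photons is at most $\|C\|^d$. Also $\operatorname{Tr}\Delta_k^2\le2$. The right-hand side is therefore at most $2\,\mathbb E\|C\|^{2d}$, uniformly in $k$. Finally,

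$$\mathbb E\|C\|^{2d}\le\mathbb E\Bigl(\sum_{i,j}|C_{ij}|^2\Bigr)^d\le L^{2d}\,\mathbb E|C_{11}|^{2d}=L^{2d}\binom{m+d-1}{d}^{-1}\le\frac{d!\,L^{2d}}{m^d}.\qquad∎$$

### 4. Proof of the main-text theorem

Part (a) of Theorem 2 follows by normalizing $h_A$ from Lemma 3 with $r=s$.

For part (b), apply Lemma 6 with $d=3s$ to the distributions of Lemma 5. For $s=1$, use instead the explicit pair with $d=3$, which gives $\phi_1=0.38$. For $j=1,\dots,M$, displace both resulting distributions by $jD$ in the first mode, and let $\nu_j$ be their difference.

Let $P_\pm$ be the uniform mixtures over $j$, and let $\mathcal X_\pm$ be the sets of states so generated. Both sets are covered at fidelity $\phi_s$ by the $M$ displaced vacua.

Displacements preserve fidelity, so $\iint K\,d\nu_j\,d\nu_j\le C_sm^{-3s}$. For $j\ne j'$, we use $0\le K-c_0\le F$ and the fact that $\nu_j$ has total mass zero:

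$$\Bigl|\iint K\,d\nu_j\,d\nu_{j'}\Bigr|\le\iint F\,d|\nu_j|\,d|\nu_{j'}|.$$

The right-hand side does not depend on $K$. It tends to zero as $D\to\infty$ by dominated convergence, because matrix elements of displacement operators vanish at infinity. Fix $D$ so that it is at most $M^{-1}m^{-3s}$ for all $j\ne j'$.

For every $f\in\mathcal H_K$, the reproducing property and the Cauchy–Schwarz inequality now give

$$\mathbb E_{P_+}f-\mathbb E_{P_-}f\le\|f\|\Bigl(\frac1{M^2}\sum_{j,j'}\iint K\,d\nu_j\,d\nu_{j'}\Bigr)^{1/2}\le\frac{C_s\|f\|}{\sqrt{Mm^{3s}}}. \tag{C2}$$

The left-hand side is at least $\inf_{\mathcal X_+}f-\sup_{\mathcal X_-}f$, which proves part (b). ∎

Equation (C2) also limits soft margins. With balanced labels, the expected hinge loss of $f$ plus any offset is at least $1-(\mathbb E_{P_+}f-\mathbb E_{P_-}f)/2$. A hinge loss of at most $1/2$ therefore requires $\|f\|\ge c_s\sqrt{Mm^{3s}}$.

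## D. SHOT LOWER BOUND AND PROOF OF THEOREM 3

Take the explicit pair of Sec. C.1 with the given $d$. Its common vacuum fidelity $v$ is at least $\phi$ and lies in $[0.38,0.48]$. Draw a uniform label, and place the corresponding state in an independent Haar-random mode $u\in\mathbb C^m$. Two data states with single-mode amplitudes $x_j,x'_j$ and modes $u,u'$ have overlap

$$\sum_{j\ge0}x_jx'_j\langle u,u'\rangle^j=v+\sum_{j\ge2}x_jx'_j\langle u,u'\rangle^j. \tag{D1}$$

Let $T$ bound the number of shots involving the test state, and put $t=\ln(12N)/(m-1)$. An error of at most $1/3$ requires $T\ge1$, which proves the theorem when $t>1/20$. Assume from now on that $t\le1/20$.

Let $u_0$ be the test mode and $u_1,\dots,u_N$ the training modes. We have $\Pr(|\langle u_0,u_i\rangle|^2>t)=(1-t)^{m-1}\le1/(12N)$. Thus all $N$ squared overlaps are at most $t$ with probability at least $11/12$. Condition on such modes and on the training labels. The test label remains uniform.

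By Eq. (D1), every fidelity involving the test state lies in $[(v-t)^2,(v+t)^2]\subset[0.1,0.3]$. The two possible test states have equal amplitudes below $d$ photons. Changing the test label therefore changes each overlap by at most $2t^{d/2}$, and each fidelity by at most $4t^{d/2}$.

The relative entropy between Bernoulli distributions with means $p$ and $q$ is at most $(p-q)^2/[q(1-q)]$. Each shot involving the test state thus contributes at most $180t^d$, and the other shots contribute zero. By the chain rule and Pinsker's inequality, the transcripts under the two labels have total variation distance at most $\sqrt{90Tt^d}$. Hence

$$\frac13\ge\frac{11}{12}\cdot\frac{1-\sqrt{90Tt^d}}2,$$

which gives $T\ge t^{-d}/1210$. ∎

## E. OPTICAL LOSS AND PROOF OF THEOREM 4

Section B applies unchanged to $F_\tau$ once we have an analogue of Lemma 3 with norm $\sqrt M\,(2m)^{O(s)}$ and exponent $\kappa=O(s)$. We obtain it by treating a lossy state as an unnormalized pure state of $2m$ modes.

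Let $\chi_x(\xi)$, with $\xi\in\mathbb C^m\simeq\mathbb R^{2m}$, be the characteristic function of $\Lambda_\tau(|x\rangle\langle x|)$. We regard it as a position wavefunction in $L^2(\mathbb R^{2m},\pi^{-m}d\xi)$. Parseval's identity gives $\langle\chi_x,\chi_{x'}\rangle=F_\tau(x,x')$. For $x=\hat G|\boldsymbol n\rangle$ of rank $j$ and $g=\hat G|0\rangle$,

$$\chi_x(\xi)=\chi_g(\xi)\prod_iL_{n_i}\bigl(\tau|(S\xi)_i|^2\bigr),\qquad|\chi_g(\xi)|^2=e^{-\xi^\top B\xi},\qquad B=\tau S^\top S+(1-\tau)\mathbb 1 .$$

Here $L_n$ is the Laguerre polynomial, $S$ is a symplectic matrix determined by $\hat G$, and the phase of $\chi_g$ is linear in $\xi$. Thus $\chi_g=\sqrt\mu\,\tilde G|0\rangle$ for a $2m$-mode Gaussian unitary $\tilde G$, where $\mu=(\det B)^{-1/2}\le1$.

The eigenvalues of $S^\top S$ come in pairs $\sigma,1/\sigma$. Each pair contributes to $\det B$ the factor

$$\tau^2+(1-\tau)^2+\tau(1-\tau)(\sigma+1/\sigma)\ge1 .$$

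Every eigenvalue therefore satisfies $\tau(1-\tau)/\sigma\le\mu^{-2}$.

Let $u_i(\xi)=\sqrt\tau\,(S\xi)_i$. The probability density $|\chi_g|^2/\mu$ is centered and has covariance $B^{-1}/2$. Under it, $u_i$ has mean zero and

$$\mathbb E|u_i|^2\ge\min_\sigma\frac{\tau\sigma}{\tau\sigma+1-\tau}\ge\frac1{1+(\tau\mu)^{-2}}\ge\frac{\tau^2\mu^2}2 .$$

After conjugation by $\tilde G$, multiplication by $u_i$ or $\bar u_i$ is a linear combination of creation and annihilation operators. Applying it to the vacuum shows that its creation part has squared norm $\mathbb E|u_i|^2$. The leading coefficient of $L_n$ is $\pm1/n!$. It follows that

$$\chi_x=\sqrt\mu\,\tilde G\,q(\hat a^\dagger)|0\rangle,$$

where $q$ has degree $2j$, and its top-degree part is a product of linear forms of squared norm at least $\tau^2\mu^2/(2s)$.

Now repeat the construction of Lemma 3 on $2m$ modes. Use the unitaries $\tilde G_a$ of the representatives, let $\Pi$ project onto photon numbers from $6r$ to $6s$, and set $h_A(x)=\|W\chi_x^{\otimes3}\|^2$. This function is linear in $|\chi_x\rangle\langle\chi_x|^{\otimes3}$, a feature whose kernel is $F_\tau^6$. Its norm in the RKHS of $e^{F_\tau-1}$ is therefore at most $\sqrt{6!\,eM(2m+1)^{6s}}$. By Lemma 1, it vanishes on ranks below $r$.

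For $j\ge r$ and $a\in A$, put $\varphi=F_\tau(g,\hat G_a|0\rangle)$. The Cauchy–Schwarz inequality gives $\mu\ge\varphi^2$. The characteristic functions have norm at most one, so $|\langle0|\tilde G_a^\dagger\tilde G|0\rangle|^2\ge\varphi^2$. Lemmas 1 and 2 now give

$$h_A(x)\ge\mu^3\Bigl(\frac{\tau^2\mu^2}{6s}\Bigr)^{6s}\varphi^{24s+6}\ge c_s\tau^{12s}F_\tau(x,a)^{96s+24}.$$

This is the required analogue of Lemma 3. If SWAP tests are used in Sec. B.3, clipping the estimates to $[0,1]$ gives the same bounds up to a constant factor. ∎

## References

1. K. Anai *et al.*, Provably efficient experimental classification of quantum data with quantum kernels, arXiv:2610.39350.
2. U. Chabaud, D. Markham and F. Grosshans, Phys. Rev. Lett. **124**, 063605 (2020).
3. U. Chabaud, G. Ferrini, F. Grosshans and D. Markham, Phys. Rev. Research **3**, 033018 (2021).
4. V. Havlíček *et al.*, Nature **567**, 209 (2019).
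5. U. Chabaud *et al.*, Certification of non-Gaussian states with operational measurements, PRX Quantum **2**, 020333 (2021).
6. G. Gentinetta, A. Thomsen, D. Sutter and S. Woerner, The complexity of quantum support vector machines, arXiv:2203.00031.
7. E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert and M. J. Kramer, Optimal algorithmic complexity of inference in quantum kernel methods, arXiv:2604.15214.
8. S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Exponential concentration and untrainability in quantum kernel methods, arXiv:2208.11060.
9. F. Girardi *et al.*, Is it Gaussian? Testing bosonic quantum states, arXiv:2510.07305.
10. M. Yaghubi Rad *et al.*, Testing quantum Gaussianity with constant sample complexity, arXiv:2609.40270.
11. H. Dai, M. G. A. Paris and Y. Zhang, Detecting non-Gaussianity and quantum non-Gaussianity via multicopy interference, arXiv:2608.03755.
12. H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill, Science **377**, eabk3333 (2022).
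13. A. Daniely, N. Linial and S. Shalev-Shwartz, The complexity of learning halfspaces using generalized linear methods, COLT (2014).
14. I. J. Schoenberg, Positive definite functions on spheres, Duke Math. J. **9**, 96 (1942).
15. S. L. Braunstein, Phys. Rev. A **71**, 055801 (2005).
16. Y. Freund and R. E. Schapire, Large margin classification using the perceptron algorithm, Mach. Learn. **37**, 277 (1999).
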